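# The Gap to Full Cooperation in the Gaussian Multicast Channel with Strong Wireless Cooperation Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a common message to $K\ge3$ single-antenna receivers, which cooperate in full-duplex over the same Gaussian medium. All gains are nonzero and known, and the cooperation links are scaled together to a signal-to-noise ratio $\gamma$. We ask how fast the capacity approaches that of one $K$-antenna receiver as $\gamma\to\infty$. For three receivers, the gap is $\Theta(\gamma^{-2})$ if the products of the cooperation gains around the two directed triangles agree, as they do for reciprocal links. It is $\Theta(\gamma^{-3/2})$ otherwise. In comparison, the Gaussian 3FC rate of Exposito, Yang and Gresset leaves a gap of order at least $\gamma^{-1/2}$. For general $K$, the gap is $\Theta(\gamma^{-2})$ exactly when the cooperation gains have product form, and it is $\Theta(\gamma^{-K/(K-1)})$ for almost all gains. The converses allow unlimited interaction.

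## I. Introduction

When nearby users request the same content, device-to-device links let them pool their observations. With perfect links, the group acts as one multi-antenna receiver. The distance to this limit measures what is lost by keeping the antennas in separate devices.

Exposito, Yang and Gresset [1] studied this multicast channel (MC) with three receivers and non-orthogonal cooperation links. Their fully interactive scheme (3FC) combines compress-forward (CF) and decode-forward. In their plots, the cutset bound reaches the full-cooperation rate at a moderate link strength, while 3FC and noisy network coding (NNC) [2] approach it slowly. In this work, we ask how fast the capacity itself converges, and whether this speed depends on the pattern of the cooperation gains.

Two cooperating receivers were studied in [3]–[5], and [5] shows convergence to full cooperation in a half-duplex model. The closest converses concern a single relay. Wu, Barnes and Özgür [6] solved Cover's problem in the Gaussian case: no one-way digital link of finite rate gives full cooperation. El Gamal, Gohari and Nair [7] showed that the cutset bound is loose for every Gaussian relay channel with nonzero gains. For a one-way digital link, their Proposition 2 and the CF rate also determine the order of the gap. In those models the destination does not transmit, and there is no network of links whose structure could matter.

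We determine the order of the gap for every fully connected three-receiver network, and for almost every larger one. To our knowledge, the converse, the achievable orders and their dependence on the gains are new. One consequence is that, with three receivers and equal gains, changing the phase of a single directed link lowers the exponent from $2$ to $3/2$.

Several tools come from earlier work. The converse changes the joint law of the outputs while keeping their marginals, as in Sato's bound [8]. Information-constrained couplings and convex geometry were applied to Cover's problem in [9] and [10]. The obstruction we exploit, the fluctuation of an inner product over a product set, also underlies the Gap-Hamming bound [11]. The schemes use linear coding of sums [12], [13], computation over the air [14], dithering [15] and multistage decoding [16]. The first scheme follows the reduce-scatter pattern of distributed computing (see [17]).

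Sec. II gives the model, Sec. III the results and Sec. IV a comparison with existing bounds. Sec. V concludes, and the appendices contain the proofs.

Logarithms are natural. We identify $\mathbb C^n$ with $\mathbb R^{2n}$, with real inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Coordinatewise rounding is $\lfloor\cdot\rceil$, and $\operatorname{Var}U=\mathbb E|U-\mathbb EU|^2$. Unspecified constants depend only on $K$ and the fixed gains.

## II. System Model

We use the Gaussian model of [1], with $K\ge3$ receivers and normalized powers. Over $n$ channel uses, receiver $k$ observes
$$Y_k=h_kX+\sqrt\gamma\sum_{j}a_{jk}X_j+Z_k.\tag{1}$$
The noise samples are independent $\mathcal{CN}(0,1)$, and $a_{kk}=0$. **Throughout, the complex gains $h_k$ and $a_{jk}$, $j\ne k$, are fixed, nonzero and known to all nodes.**

The input $X$ is a function of a uniform message $M$. Each symbol of $X_k$ is a function of the strictly earlier symbols of $Y_k$. The power constraints are $|X|^2\le n$ and $|X_k|^2\le n$. Every receiver must decode $M$ with vanishing error probability. With $C(\gamma)$ the capacity, define
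$$\Gamma=\sum_k|h_k|^2,\qquad C_\infty=\log(1+\Gamma),\qquad \Delta(\gamma)=C_\infty-C(\gamma)\ge0.$$

The sufficient statistic of a $K$-antenna receiver is
$$S=\Gamma^{-1/2}\sum_k\bar h_k(h_kX+Z_k)=\sqrt\Gamma X+Z_0,$$
where $Z_0$ is unit white noise. Despite the cooperation signals in (1), $S$ is a sum of locally known terms:
$$S=\sum_kW_k,\qquad W_k=\Gamma^{-1/2}\Big(\bar h_kY_k-\sqrt\gamma\sum_l\bar h_la_{kl}X_k\Big).\tag{2}$$

The links are *reciprocal* if $a_{jk}=a_{kj}$. They are *separable* if there are numbers $\alpha_j,\alpha_k'$ with $a_{jk}=\alpha_j\alpha'_k$ for all $j\ne k$.

## III. Upper Bound and Proposed Schemes

### A. Presentation of the bounds

For a vector $v\in\mathbb C^K$ of cooperation signals, receiver $k$ sends and hears the pair $P_kv=(v_k,\sum_ja_{jk}v_j)$. Define
$$\beta=\min_{E\neq\{0\}}\frac{\sum_k\dim P_kE}{\dim E},$$
where $E$ ranges over the complex subspaces of $\mathbb C^K$. Appx. D shows that $K/(K-1)\le\beta\le2$, with the lower value attained exactly for separable links.

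**Proposition 1 (Upper bound on the capacity).** *There is $c>0$ such that, for all $\gamma\ge1$,*
$$\Delta(\gamma)\ge c\,\gamma^{-d(\beta)},\qquad d(\beta)=\frac K{K-1}\cdot\frac{K-2+(K-1)(2-\beta)}{K-\beta}.$$

*Proof:* See Appx. A. ∎

The exponent $d(\beta)$ decreases strictly from $2$ at $\beta=K/(K-1)$ to $K/(K-1)$ at $\beta=2$.

In the first scheme, each receiver decodes one $K$-th of the message and then shares it. It only needs the sum (2) on its own part of the block, and the $K$ sums are computed simultaneously over the air.

**Proposition 2 (Rotating-decoder scheme).** *As $\gamma\to\infty$, $\Delta(\gamma)=O(\gamma^{-K/(K-1)})$.*

*Proof:* See Appx. B. ∎

With separable links, all receivers can learn the same estimate of $S$ with distortion $O(1/\gamma)$. Treating the estimation error as noise would lose order $1/\gamma$. In the second scheme, the receivers decode in many stages. Before each stage, they measure the error along the directions that matter for the current posterior. This costs only $O(1)$ additional nats per channel use and squares the loss.

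**Proposition 3 (Probing scheme).** *For separable links, $\Delta(\gamma)=O(\gamma^{-2})$ as $\gamma\to\infty$.*

*Proof:* See Appx. C. ∎

### B. Special cases

**Corollary 1 (Three receivers).** *For $K=3$, as $\gamma\to\infty$,*
$$\Delta(\gamma)=\begin{cases}\Theta(\gamma^{-2})&\text{if }a_{12}a_{23}a_{31}=a_{21}a_{32}a_{13},\\ \Theta(\gamma^{-3/2})&\text{otherwise.}\end{cases}$$

**Corollary 2 (Four or more receivers).** *Let $K\ge4$. Then $\Delta(\gamma)=\Theta(\gamma^{-2})$ if and only if the links are separable. If $\beta=2$, then $\Delta(\gamma)=\Theta(\gamma^{-K/(K-1)})$. The condition $\beta=2$ holds for Lebesgue-almost all cooperation gains, and also for almost all reciprocal ones.*

*Proof of both corollaries:* See Appx. D. ∎

## IV. Comparison with Existing Bounds

With independent Gaussian inputs, every cut except the broadcast cut contains a cooperation link and grows without bound. Hence the cutset bound equals $C_\infty$ for large $\gamma$.

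Let $D_k,D_q$ be the compression noise powers in the Gaussian 3FC rate [1, Coro. 2], and let $l$ be the first decoder. Two of its constraints imply
$$R\le\log\gamma+O(1)-\log(1+1/D_k)-\log(1+1/D_q),$$
$$R\le\log\Big(1+|h_l|^2+\frac{|h_k|^2}{1+D_k}+\frac{|h_q|^2}{1+D_q}\Big).$$
For $R\ge0$, the first forces $\max(D_k,D_q)\ge c\gamma^{-1/2}$. The second then gives $C_\infty-R\ge c'\gamma^{-1/2}$. NNC with Gaussian inputs and quantizers obeys the same constraints. This agrees with the symmetric example of [1], where the gap is about $0.36$ bit at 20 dB and $0.12$ bit at 30 dB.

| Three receivers, large $\gamma$ | Distance to $C_\infty$ |
|---|---|
| Gaussian 3FC and NNC rates | at least $c\gamma^{-1/2}$ |
| Capacity, unequal cycle products | $\Theta(\gamma^{-3/2})$ |
| Capacity, equal cycle products | $\Theta(\gamma^{-2})$ |
| Cutset bound | $0$ |

## V. Summary and Discussion

The speed at which wireless receivers approach full cooperation depends on algebraic relations among their link gains. Reciprocity gives the best possible exponent for three receivers. For four or more, almost every reciprocal network has the worst possible exponent.

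These results are asymptotic. The constants are not uniform in the gains, and the probing scheme uses many more rounds than 3FC. For $K\ge4$ and $K/(K-1)<\beta<2$, we only place the exponent between $K/(K-1)$ and $d(\beta)<2$. Its value in that case remains open, as do the leading constants.

## Appendix A: Proof of the Upper Bound

Let $\Delta(\gamma)<\delta\le1/2$; if there is no such $\delta$, there is nothing to prove. By Fano's inequality, some code has $I(M;Y_1)\ge n(C_\infty-\delta)$. Fix this code and put $\tau=\sqrt\delta$. We show that $\log(1/\delta)\le d(\beta)\log\gamma+O(1)$.

*Transcripts.* Split the noise into independent memoryless Gaussian parts,
$$Z_k=\sum_ja_{jk}N_j+N'_k+Z''_k.$$
The $N_j$ are independent with a small fixed variance, and the $Z''_k$ are independent with variance $1/2$. The vector $(N'_k)_k$ has the remaining covariance, which is positive definite. Set
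$$A_k=\sqrt\gamma X_k+N_k,\qquad B_k=\sum_ja_{jk}A_j+N'_k,\qquad \Pi_k=(A_k,B_k),$$
and $\Pi=(\Pi_k)_k$, $Y=(Y_k)_k$, $Y_{-k}=(Y_j)_{j\ne k}$. Then $Y_k=h_kX+B_k+Z''_k$.

Given $M$, the density of $(\Pi,Y)$ is the product of the noise densities, so it has the form $\psi(\Pi)\prod_k\psi_k(\Pi_k,Y_k)$. Therefore
$$Y_k\text{ is independent of }(\Pi,Y_{-k})\text{ given }(M,\Pi_k).\tag{3}$$

*Couplings.* Fix $k$, and write $\mathcal T=(M,\Pi_k)$, $W=W_k$, $V=S-W_k$ and $\theta=\Gamma/(1+\Gamma)$.

**Lemma 1.** *If a law $\mu$ of $(\mathcal T,Y)$ preserves the laws of $(\mathcal T,Y_k)$ and $(\mathcal T,Y_{-k})$, then*
$$2\theta\big(\mathbb E_\mu\langle W,V\rangle-\mathbb E\langle W,V\rangle\big)\le n\delta+I_\mu(Y_k;Y_{-k}|\mathcal T).$$

*Proof:* By strict causality, subtracting the cooperation signals from $Y$ is a measure-preserving bijection. Let $p_M$ be the density of $Y$ given $M$. Let $q$ be its density when $X$ is i.i.d. $\mathcal{CN}(0,1)$ and the receivers use the same encoders. Then
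$$\log\frac{p_M}{q}=nC_\infty-\Gamma|X|^2+2\sqrt\Gamma\langle S,X\rangle-\theta|S|^2.\tag{4}$$
The mean of (4) under the code is at most $nC_\infty$. Passing to $\mu$ changes only the mean of the term $-2\theta\langle W,V\rangle$. The law of $(M,Y_1)$ is unchanged, so
$$n(C_\infty-\delta)\le I_\mu(M;Y)\le\mathbb E\,D(\mu_{Y|M}\|p_M)+\mathbb E_\mu\log\frac{p_M}q.$$
By (3) and data processing, the divergence term is at most $I_\mu(Y_k;Y_{-k}|\mathcal T)$. ∎

**Lemma 2.** *There is a positive definite matrix $\Sigma=\Sigma(\mathcal T)$ with the following property. If $W'$ and $V'$ are $W$ and $V$ plus conditionally independent Gaussian noises of covariances $\Sigma$ and $\tau^2\Sigma^{-1}$, then*
$$I(W;W'|\mathcal T)+I(V;V'|\mathcal T)=O(n).$$

*Proof:* For a random vector $U\in\mathbb R^{2n}$, let $\mathcal R(U)$ be the set of matrices $\mathbb E[UG^{\mathsf T}]$ over all couplings of $U$ with a real standard Gaussian $G$. This set is compact, convex and contains $0$. Put $\omega(U)=\max_{R\in\mathcal R(U)}\operatorname{tr}R$.

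Talagrand's inequality [18] states that the squared quadratic Wasserstein distance to the law of $G$ is at most twice the divergence from it. Expanding both sides gives $h(U)-h(G)\le\omega(U)-2n$. Apply this to $U+G_0$, with $G_0$ an independent standard Gaussian. Since $\omega(U+G_0)\le\omega(U)+2n$,
$$I(U;U+G_0)\le\omega(U).\tag{5}$$

Now work conditionally on $\mathcal T$, choosing all maximizers measurably. Let $R\in\mathcal R(W)$ and $R'\in\mathcal R(V)$ maximize $\kappa=\operatorname{tr}(R^{\mathsf T}R')$. Draw standard Gaussians $G,G'$ with coordinatewise correlation $\tau$. Then independently draw $Y_k$ given $G$ and $Y_{-k}$ given $G'$, using couplings that realize $R$ and $R'$.

The resulting mutual information is at most $I(G;G')=-n\log(1-\tau^2)\le2n\tau^2$. Expand $\mathbb E[W|G]$ and $\mathbb E[V|G']$ in Hermite polynomials. Degree $j$ contributes with the factor $\tau^j$, so the mean of $\langle W,V\rangle$ increases by at least
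$$\tau\kappa-\tau^2\sqrt{\operatorname{Var}W\operatorname{Var}V}.$$
By (3), $\operatorname{Var}W+\operatorname{Var}V=\operatorname{Var}S$, whose average over $\mathcal T$ is at most $\mathbb E|Z_0|^2=n$. Lemma 1 thus gives $\mathbb E\kappa=O(n\tau)$.

Following Lewis [19], choose $\Lambda$ to maximize $|\det\Lambda|$ over the convex set $\{R+tI:R\in\mathcal R(W),\ 0\le t\le\tau\}$. This set contains $\tau I$, so $\Lambda$ is invertible. Differentiating along the segment from $\Lambda$ to any $R\in\mathcal R(W)$ gives $\operatorname{tr}(\Lambda^{-1}R)\le2n$. Together with the form of $\Lambda$, this yields
$$\omega(\Lambda^{-1}W)\le2n,\qquad \omega(\Lambda^{\mathsf T}V/\tau)\le\kappa/\tau+\sqrt{2n\operatorname{Var}V}.$$
Apply (5), average over $\mathcal T$, and take $\Sigma=\Lambda\Lambda^{\mathsf T}$. ∎

*What the transcripts must reveal.* From now on, all information quantities are also conditioned on $M$. Let $\xi,\xi_1,\dots,\xi_K$ be independent $\mathcal N(0,\tau I_{2n})$ vectors and $\tilde S=S+\xi$. Define
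$$f_k=-h(W_k|\Pi_k),\qquad i_k=I(W_k;W_k+\xi_k|\Pi_k),$$
$$f=\sum_kf_k,\qquad i=\sum_ki_k,\qquad L=n\log(1/\tau),\qquad \ell=n\log\gamma.$$
We have $|h(\tilde S)|=O(n)$ and $h(\xi)=-L+O(n)$.

The best unbiased linear estimate of $W$ from $(W',W+\xi_k)$ has error covariance $(\Sigma^{-1}+\tau^{-1}I)^{-1}$. The vector $V+\xi-V'$ has covariance $\tau I+\tau^2\Sigma^{-1}$. By (3) and Lemma 2,
$$h(W|\Pi_k)\le i_k+\tfrac12\mathbb E\log\det(\Sigma^{-1}+\tau^{-1}I)^{-1}+O(n),$$
$$h(\tilde S|\Pi_k)\le i_k+h(V+\xi|\Pi_k)\le i_k+\tfrac12\mathbb E\log\det(\tau I+\tau^2\Sigma^{-1})+O(n).$$
The product of the two matrices is $\tau^2I$. Adding the inequalities gives
$$f_k+I(\tilde S;\Pi_k)\ge2L-2i_k-O(n).\tag{6}$$

Next, $W'$ and $\tilde S-V'$ observe $W$ through independent noises of covariances $\Sigma$ and $\tau I+\tau^2\Sigma^{-1}$. Their best unbiased combination has error covariance at most $\tau I$, because
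$$\frac1s+\frac1{\tau+\tau^2/s}\ge\frac1\tau\qquad(s>0).$$
It follows that
$$I(W;W+\xi_k|\tilde S,\Pi_k)\le I(W,V;W',V'|\Pi_k)+n\log2=O(n).$$
By (3), the $W_k$ are independent given $\Pi$. Hence
$$i=I\big((W_k)_k;(W_k+\xi_k)_k\,\big|\,\Pi\big)\le I(S;\tilde S|\Pi)+\sum_kI(W_k;W_k+\xi_k|\tilde S,\Pi_k).$$
Since $I(\tilde S;\Pi)+I(S;\tilde S|\Pi)=h(\tilde S)-h(\xi)$, we obtain
$$I(\tilde S;\Pi)\le L-i+O(n).\tag{7}$$

*What the links can carry.* The map $Y_k\mapsto W_k$ is triangular in time with a fixed nonzero diagonal, so $h(Y_k|\Pi_k)=-f_k+O(n)$. The map from the noises to $(\Pi,Y)$ preserves measure, so $|h(\Pi,Y)|=O(n)$. With (3) and the power constraints, this gives
$$h(\Pi)=f+O(n),\qquad f\le h(A)+h(B|A)+O(n)\le K\ell+O(n).\tag{8}$$

Given $M$, the vectors $Y$ and $(Z_j)_j$ determine each other. Given $Y$, the transcript $\Pi_k$ is a translate of $(N_k,-Z''_k)$, whose conditional law is Gaussian with a fixed nonsingular covariance per symbol. Thus $|h(\Pi_k|Y)|=O(n)$. Also $h(\Pi_k|Y_k)\le O(n)$ and $h(Y_k)\le\ell+O(n)$. Expanding $h(\Pi_k,Y_k)$ in both orders gives
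$$h(\Pi_k)\le\ell+f_k+O(n).\tag{9}$$

**Lemma 3.** $\ \sum_kh(\Pi_k|\tilde S)\ge\beta\,h(\Pi|\tilde S)-O(n)$.

*Proof:* We use the Brascamp–Lieb inequality of [20, Th. 2.5]. If the $P_k$ are surjective, $\beta\ge1$, and $\beta\dim E\le\sum_k\dim P_kE$ for all real subspaces $E$, then all nonnegative functions $g_k$ satisfy
$$\int\prod_kg_k(P_kv)\,dv\le c\prod_k\Big(\sum_z\sup_{\mathcal B_z}g_k^\beta\Big)^{1/\beta}.$$
Here $\mathcal B_z$ is the ball of radius $2$ around $z\in\mathbb Z^4$. The hypothesis for a real $E$ follows by applying the definition of $\beta$ to the complex subspaces $E+\mathrm iE$ and $E\cap\mathrm iE$, and using the submodularity of $E\mapsto\dim P_kE$.

Let $Q\in\mathbb Z^{2K}$ have a finitely supported law $p$, and let $Q_k=\lfloor P_kQ\rceil$ have law $p_k$. Take $g_k(u)$ to be the maximum of $p_k^{1/\beta}$ within a large fixed distance of $u$. This gives $\sum_q\prod_kp_k(\lfloor P_kq\rceil)^{1/\beta}=O(1)$. Jensen's inequality, applied to $\prod_kp_k(Q_k)^{1/\beta}/p(Q)$, yields
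$$\beta H(Q)\le\sum_kH(Q_k)+O(1).$$

Now let $Q=\lfloor\sqrt\gamma(X_1,\dots,X_K)\rceil$ and define $Q_k$ symbol by symbol. Apply the last inequality to each symbol, conditionally on $\tilde S$ and the earlier symbols of $Q$. The chain rule gives
$$\beta H(Q|\tilde S)\le\sum_kH(Q_k|\tilde S)+O(n).$$
Since $\mathbb E|\Pi_k-Q_k|^2=O(n)$, we have $h(\Pi|Q)\le O(n)$ and $H(Q_k|\Pi_k)=O(n)$. As $Q$ is a function of $Y$,
$$h(\Pi|\tilde S)\le H(Q|\tilde S)+O(n),\qquad H(Q_k|\tilde S)\le h(\Pi_k|\tilde S)-h(\Pi_k|Y)+O(n).$$
The lemma follows. ∎

*Combining the bounds.* We omit $O(n)$ terms. Using (9), Lemma 3 and (8), and then (6) and (7),
$$K\ell+f\ge\beta\big(f-I(\tilde S;\Pi)\big)+\sum_kI(\tilde S;\Pi_k)\ge\beta(f-L+i)+2KL-2i-f.$$
Equivalently,
$$(2K-\beta)L\le K\ell+(2-\beta)(f+i).\tag{10}$$
Since $I(\tilde S;\Pi_k)\le I(\tilde S;\Pi)$, (6) and (7) also give $f\ge KL+(K-2)i$. With $f\le K\ell$, this yields
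$$f+i\le K\ell+\frac{K(\ell-L)}{K-2}.$$
Substituting in (10) gives $2L\le d(\beta)\ell+O(n)$. Since $2L=n\log(1/\delta)$, letting $\delta\downarrow\Delta(\gamma)$ proves Prop. 1.

## Appendix B: Description of the Rotating-Decoder Scheme

Both schemes use the next two lemmas. Recall that a ball of radius $r\sqrt m$ in $\mathbb R^m$, with $r\ge1$, contains at most $(cr)^m$ integer points.

**Lemma 4 (Adding integers).** *For every $c_0$ there is $c_1$ with the following property. For every integer $b\ge2$ and all large $m$, there is a map $\varphi$ from the integers in $[0,b^me^{-c_1m})$ to $\{0,\dots,b-1\}^m$ such that $\sum_jt_j$ can be recovered from $\sum_j\varphi(t_j)+z$ whenever $|z|^2\le c_0m$.*

*Proof:* After rounding, the error is one of $e^{O(m)}$ integer vectors. Put $\operatorname{val}(z)=\sum_iz_ib^{i-1}$. There are $e^{O(m)}$ nonzero differences between values of errors, each with $O(m\log b)$ prime factors. So some prime $p\le e^{c_1m}$ divides none of them. Let $\varphi(t)$ be the base-$b$ expansion of $pt$. The value of the rounded output, modulo $p$, identifies the value of the error, which can then be subtracted. ∎

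The *cost* of an addition is the logarithm of the bound on its summands.

**Lemma 5 (Adding vectors).** *Suppose receiver $j$ holds $v_j\in\mathbb R^m$, and the recipient knows a point within $r\sqrt m$ of $\sum_jv_j$. For a step $\eta\le r$, one addition of cost $m\log(r/\eta)+O(m)$ delivers $\sum_jv_j+e$, using common randomness. The entries of $e$ are i.i.d., centered, independent of the $v_j$, bounded by $K\eta/2$, and of variance $K\eta^2/12$.*

*Proof:* With fresh dithers $d_j$ uniform on the unit cube, let $q_j=\lfloor v_j/\eta+d_j\rceil$. The errors $\eta(q_j-d_j)-v_j$ are independent uniform vectors, independent of the inputs. So it suffices to deliver $\sum_jq_j$.

Two candidates for this sum differ by an integer vector of norm at most $2(r/\eta+K)\sqrt m$. Take a prime $p$ between the number of such vectors and twice that number. By the union bound, some linear form modulo $p$ vanishes on none of the nonzero ones. The receivers add the residues of this form at their $q_j$. ∎

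*Pipelining.* Each block of $n$ channel uses carries a fresh message. Its decoding protocol has a number of rounds independent of $n$, and round $i$ takes place $i$ blocks later. Additions that fall in the same block are merged by a mixed-radix representation, with an overhead independent of $n$. Each block therefore carries the total cost of one protocol.

Identity (2) holds whatever cooperation signals are sent in a block. The rate lost to the final blocks vanishes as the number of blocks grows. Common randomness is removed by fixing a good realization.

*Cooperation signals.* Choose $u_1,\dots,u_K\in\mathbb C^{K-1}$, any $K-1$ of which are independent. For each $j$, let $(v_{jk})_{k\ne j}$ be the basis dual to $(u_k)_{k\ne j}$. Over $K-1$ channel uses, receiver $j$ sends
$$\gamma^{-1/2}\sum_{k\ne j}a_{jk}^{-1}t_{jk}v_{jk},$$
where the real and imaginary parts of $t_{jk}$ are base-$b$ digits. The power constraint allows $b=\lfloor c\sqrt\gamma\rfloor$. Receiver $k$ computes
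$$u_k^{\mathsf T}Y_k=\sum_{j\ne k}t_{jk}+u_k^{\mathsf T}(h_kX+Z_k).$$
Over a block, the last term has energy $O(n)$ with high probability. By Lemma 4, every receiver simultaneously obtains its own addition of cost $\frac n{K-1}\log\gamma-O(n)$. It adds its own summand locally.

*Encoding and decoding.* Split the block into $K$ parts carrying independent Gaussian codewords. By (2) and Lemma 5, receiver $k$ obtains $S+e$ on part $k$ at cost $\frac nK\log\eta^{-2}+O(n)$. It decodes that part and sends the result to the others at cost $O(n)$.

These costs are affordable for $\eta^2=c'\gamma^{-K/(K-1)}$ with $c'$ large. Gaussian noise is the worst independent additive noise for a Gaussian input, so
$$C(\gamma)\ge\log\Big(1+\frac\Gamma{1+K\eta^2/6}\Big)=C_\infty-O(\gamma^{-K/(K-1)}).$$
This proves Prop. 2.

## Appendix C: Description of the Probing Scheme

*Cooperation signals.* Receiver $j$ sends $t_j/(\sqrt\gamma\,\alpha_j)$, where $t_j$ carries two digits as above. Then
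$$Y_k/\alpha'_k+t_k=\sum_jt_j+(h_kX+Z_k)/\alpha'_k.$$
All receivers thus obtain the same additions, with a budget of $\log\gamma-O(1)$ per channel use. They will all run the same decoder.

*Inner code.* Let $\nu=\lceil\log^3\gamma\rceil$. The inner code consists of words $x(j)\in\mathbb C^\nu$ with labels $b_1(j),\dots,b_T(j)\in\{\pm1\}$. Let $J$ be uniform and $S=\sqrt\Gamma x(J)+Z_0$. Let $U_t$ be $b_t(J)$ flipped independently with probability $1/4$, and write $U^t=(U_1,\dots,U_t)$.

**Lemma 6.** *For large $\gamma$ there is an inner code with $T=O(\log^2\gamma)$, $\max_j|x(j)|^2=O(\nu)$, $\mathbb E|x(J)|^2<\nu$, and*
$$I(J;S)\ge\nu C_\infty-O(\nu\gamma^{-2}),\qquad H(J|S,U^T)\le\gamma^{-2}.$$

*Proof:* Put $C'=\log(1+\Gamma(1-\gamma^{-2}))$. Draw $\mathsf M=\lceil\exp(\nu C'+c\log^2\gamma)\rceil$ words with i.i.d. $\mathcal{CN}(0,1-\gamma^{-2})$ entries and fair labels. Let $q$ be the corresponding Gaussian output law. Let $\iota$ and $\iota'$ be the information densities of the $\nu$ Gaussian uses and the $T$ binary uses. Jensen's inequality over the unsent words gives
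$$\mathbb E\,D(P_S\|q)\le\mathbb E\log(1+e^\iota/\mathsf M),\qquad \mathbb E\,H(J|S,U^T)\le\mathbb E\log(1+\mathsf Me^{-\iota-\iota'}).$$

Take $\lambda=1/\log\gamma$ and use $\log(1+u)\le u^\lambda/\lambda$. We have $\mathbb Ee^{\pm\lambda(\iota-\nu C')}\le e^{O(\lambda^2\nu)}=\gamma^{O(1)}$ and $\mathbb Ee^{-\lambda\iota'}\le e^{-c'\lambda T}$. Choosing $c$ large, and then $T/\log^2\gamma$ large, makes both bounds at most $\gamma^{-3}$. By Markov's inequality, both quantities are at most $\gamma^{-2}$ with high probability.

Since $\mathsf M=e^{\Theta(\nu)}$, with high probability all energies are $O(\nu)$ and their average is within $\nu\gamma^{-2}/2$ of $\nu(1-\gamma^{-2})$. For such a code,
$$I(J;S)=\mathbb E_JD(P_{S|J}\|q)-D(P_S\|q)\ge\nu C'-O(\nu\gamma^{-2}).\qquad∎$$

*Encoding.* Across the $n/\nu$ inner blocks, use a random superposition code with layers $U_1,\dots,U_T,J$, decoded in this order. As usual for successive decoding, we analyze each step assuming that the earlier steps succeeded. The quantities below are then i.i.d. across inner blocks. If the transmit power constraint would be violated, the transmitter sends zero; this has vanishing probability.

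*Decoding.* Let $\eta^2=c_*/\gamma$, with $c_*\ge1$ fixed later, and $\sigma^2=K\eta^2/12$. The receivers first obtain $\hat S=S+e$ by Lemma 5 with step $\eta$.

A *probe* along a commonly known vector $v\in\mathbb R^{2\nu}$ applies Lemma 5 to the scalars $\langle v,W_j\rangle$, jointly over the inner blocks. Subtracting the result from $\langle v,\hat S\rangle$ gives $\langle v,e\rangle$ plus fresh noise.

Put $w=2\sqrt\Gamma x(J)$. Let $\hat{\mathbb E}_t$ denote the posterior mean over $J$ given $U^{t-1}$, computed as if $\hat S$ were $S$. Define
$$\bar b=\hat{\mathbb E}_tb_t,\qquad\bar w=\hat{\mathbb E}_tw,\qquad g=\hat{\mathbb E}_t[(b_t-\bar b)w],$$
$$H_t=\hat{\mathbb E}_t[(b_t-\bar b)ww^{\mathsf T}],\qquad\Phi_t=I+\hat{\mathbb E}_t[ww^{\mathsf T}].$$
The true posterior is this one tilted by $\exp(-\langle e,w\rangle)$, where $|\langle e,w\rangle|=O(\nu\eta)=o(1)$. Expanding its numerator and denominator gives
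$$b^*_t:=\mathbb E[b_t(J)|S,U^{t-1}]=\bar b-\langle g,e\rangle(1+\langle\bar w,e\rangle)+\tfrac12e^{\mathsf T}H_te+O(\nu^3\eta^3).\tag{11}$$

The decoder keeps a matrix $\Omega$, initially $I$. Stage $t$ has four steps.

1. While some $u$ satisfies $u^{\mathsf T}\Omega u=1$ and $u^{\mathsf T}\Phi_tu>2$, choose one by a fixed rule. Make a *coarse* probe, of step $\eta$, along $v=\Omega u$, and replace $\Omega$ by $\Omega+vv^{\mathsf T}$. On exit, $\Phi_t\preceq2\Omega$.
2. From all coarse outcomes so far, $o_i=\langle v_i,e\rangle+e'_i$, form $\hat e=\Omega^{-1}\sum_io_iv_i$. The residual is $\rho=e-\hat e=\Omega^{-1}(e-\sum_ie'_iv_i)$.
3. Make three *fine* probes, of step $\eta^3$, along $g$, $\bar w$ and $H_t\hat e$.
4. Compute an estimate $\hat b_t$ of (11) from the fine probes and the identity
$$e^{\mathsf T}H_te=2\langle H_t\hat e,e\rangle-\hat e^{\mathsf T}H_t\hat e+\rho^{\mathsf T}H_t\rho,$$
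replacing the last term by $\sigma^2\operatorname{tr}(H_t\Omega^{-1})$. Decode layer $t$ from the estimates of all inner blocks.

By construction,
$$b^*_t-\hat b_t=\tfrac12\big(\rho^{\mathsf T}H_t\rho-\sigma^2\operatorname{tr}(H_t\Omega^{-1})\big)+O(\nu^3\eta^3).\tag{12}$$
A coarse probe doubles $\det\Omega$ and subtracts $uu^{\mathsf T}/2$ from $\Omega^{-1}$. It therefore lowers $\operatorname{tr}(\Omega^{-1}\Phi_t)$ by more than $1$. Since $\operatorname{tr}\Phi_t=O(\nu)$, each stage has $O(\nu)$ probes.

*A reference law.* Consider the law in which $J$, $U^T$, $e$ and the probe noises are unchanged, but $\hat S=\sqrt\Gamma x(J)+Z_0$. This shifts a Gaussian vector by $e$, so its total variation distance from the true law is $O(\eta\sqrt\nu)$.

The number of probes, $|\rho|/\eta$, the $|v_i|$ and $\|H_t\|$ are all bounded by fixed powers of $\nu$. Any quantity bounded in this way has the same mean under both laws, up to $\eta\nu^{O(1)}$.

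Under the reference law, $\hat{\mathbb E}_t$ is a true conditional expectation, so $(\Phi_t)_{t\le T+1}$ is a martingale. The coarse directions depend only on $(\hat S,U^T)$, which is now independent of $e$ and the probe noises. Given $(\hat S,U^T)$, the residual $\rho$ is thus a linear image of i.i.d. centered variables bounded by $K\eta/2$, and it has covariance $\sigma^2\Omega^{-1}$.

*Analysis of the cost.* The potential $\log\det\Omega+\operatorname{tr}(\Omega^{-1}\Phi_t)$ is nonnegative and starts at $O(\nu)$. Each coarse probe lowers it by at least $1-\log2$. Under the reference law, its mean is unchanged when $t$ advances. The expected number of coarse probes over all stages is therefore $O(\nu)$, under either law.

Before a coarse probe, the decoder can predict $\langle v,S\rangle$ with error $\langle v,\rho\rangle$, using the current $\hat e$. Under the reference law, this error has conditional variance $\sigma^2v^{\mathsf T}\Omega^{-1}v=\sigma^2$.

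Arrange the coarse probes in $N_0=O(\nu T)$ rounds, indexed by stage and by position within the stage. If an inner block is active in a round with probability $p$, reserve $p+1/N_0$ slots per inner block and pad with zeros. All receivers know which blocks are active. By the law of large numbers, with high probability the slots suffice and Lemma 5 applies with $r=O(\eta)$. The coarse probes thus cost $O(\nu)$ per inner block.

For the fine probes, Lemma 5 applies with $r=1$ around $\langle v,\hat S\rangle$. They cost $O(T\log\gamma)=O(\nu)$ per inner block.

The total cost per channel use is $\log\eta^{-2}+O(1)$, where for large $\gamma$ the constant does not depend on $c_*$. A large $c_*$ meets the budget.

*Analysis of the rate.* Bayes' rule gives
$$\Phi_{t+1}-\Phi_t=\frac{U_tH_t}{2+U_t\bar b},\qquad\Phi_{t+1}\preceq3\Phi_t.$$
Use $\log(1+x)\le x-x^2/6$ on $(-1,2]$ and the martingale property. Under the reference law,
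$$\frac1{54}\sum_t\mathbb E\big\|\Phi_t^{-1/2}H_t\Phi_t^{-1/2}\big\|_F^2\le\mathbb E\log\det\Phi_1-\mathbb E\log\det\Phi_{T+1}=O(\nu).$$
Under the same law, the bracket in (12) is a centered quadratic form in independent variables of size $O(\eta)$. Its conditional variance is
$$O(\eta^4)\big\|\Omega^{-1/2}H_t\Omega^{-1/2}\big\|_F^2\le O(\eta^4)\big\|\Phi_t^{-1/2}H_t\Phi_t^{-1/2}\big\|_F^2,$$
because $\Omega^{-1}\preceq2\Phi_t^{-1}$. Returning to the true law,
$$\sum_t\mathbb E(b^*_t-\hat b_t)^2=O(\nu\eta^4)+\eta^5\nu^{O(1)}=O(\nu\gamma^{-2}).\tag{13}$$

Given $(S,U^{t-1},\hat b_t)$, the bit $U_t$ equals $u$ with probability $\frac12+\frac14ub^*_t$. Predict it using $\hat b_t$ clipped to $[-1,1]$. Both probabilities lie in $[\frac14,\frac34]$, so the excess logarithmic loss is $O((b_t^*-\hat b_t)^2)$. Layer $t$ therefore supports the rate
$$I(U_t;\hat b_t|U^{t-1})\ge I(U_t;S|U^{t-1})-O\big(\mathbb E(b^*_t-\hat b_t)^2\big).$$

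The last layer is decoded from $\hat S$. For large $\gamma$, replacing $S$ by $\hat S$ multiplies the posterior odds against $J$ by at most $2$. Since $\log(1+2u)\le2\log(1+u)$, we get $H(J|\hat S,U^T)\le2\gamma^{-2}$. This layer thus supports the rate $I(J;S|U^T)-2\gamma^{-2}$.

By the chain rule and (13), the rates sum to at least $I(J;S)-O(\nu\gamma^{-2})$ per inner block. Dividing by $\nu$ and using Lemma 6 proves Prop. 3.

## Appendix D: Special Cases

*The range of $\beta$.* The choice $E=\mathbb C^K$ gives $\beta\le2$. Let $E$ have dimension $r$, and let $m\ge r$ coordinates be not identically zero on it. If $m=r$, then $E$ is a coordinate subspace and $\sum_k\dim P_kE\ge2r$, since all links are nonzero. If $m>r$, the ratio defining $\beta$ is at least $m/r\ge K/(K-1)$.

Equality requires that $m=K$, that $E$ is a hyperplane $\{\sum_j\alpha_jv_j=0\}$, and that every $P_kE$ is a line. Then $\sum_ja_{jk}v_j$ is proportional to $v_k$ on $E$, which gives $a_{jk}=\alpha_j\alpha'_k$ for $j\ne k$. Conversely, this hyperplane attains equality for separable links.

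Props. 1 and 3 now show that $\Delta=\Theta(\gamma^{-2})$ exactly for separable links. Props. 1 and 2 show that $\Delta=\Theta(\gamma^{-K/(K-1)})$ when $\beta=2$.

*Three receivers.* Separable links have equal cycle products. Conversely, if the products agree, take
$$\alpha=\Big(1,\frac{a_{23}}{a_{13}},\frac{a_{32}}{a_{12}}\Big),\qquad\alpha'=\Big(\frac{a_{21}a_{13}}{a_{23}},a_{12},a_{13}\Big).$$
If they differ, every ratio exceeds $3/2$. A ratio with denominator $1$ or $2$ is then at least $2$, and the whole space gives $2$. So $\beta=2$, which proves Coro. 1.

*Generic gains for $K\ge4$.* Extend the definition of $\beta$ to all zero-diagonal matrices. For each $r$, the condition $\sum_k\dim P_kE<2r$ is Zariski closed in the pair formed by the matrix and an $r$-dimensional $E$. Grassmannians are projective, so the matrices with $\beta<2$ form an algebraic set. To show that this set is null, both among all matrices and among symmetric ones, it suffices to find one symmetric matrix with $\beta=2$.

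Take the $K$-cycle, $P_kv=(v_k,v_{k-1}+v_{k+1})$. The function $\phi(E)=\sum_k\dim P_kE-2\dim E$ is submodular, so it has a unique largest minimizer. This minimizer is invariant under cyclic shifts, and is therefore spanned by some number $r$ of Fourier vectors.

If $r=0$, then $\phi=0$. If the corresponding eigenvalues $2\cos(2\pi t/K)$ are not all equal, then $\phi=2K-2r\ge0$. Otherwise $r\le2$ and $\phi=K-2r\ge0$. Thus $\beta=2$, which proves Coro. 2.
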